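\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[Nearest neighbor alignment in high dimension]{What does mutual nearest neighbor alignment measure in high dimension?}
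\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the mutual $k$-nearest neighbor score, which is widely used to decide whether two neural networks represent data in the same way. The paper that proposed the Platonic representation hypothesis left open how an intermediate value of this score should be read. We answer this question for representations that are arbitrary Lipschitz functions of a common Gaussian latent vector. Suppose that the features are centered and that their effective dimension exceeds a polylogarithmic threshold. Then, for every $k$ and up to a factor $1+o(1)$, the expected score on $n$ items is an explicit function of one number, the linear centered kernel alignment $\rho$. For fixed $k$ it decays like $n^{-(1-\rho)/(1+\rho)}$, with an explicit logarithmic correction. The dimension that we require for this exponent is optimal up to a factor $\log\log n$. It follows that the score cannot separate independent noise from real differences between the representations. We also determine how hubs, dominant directions and a common low dimensional manifold change the law. The main tool is a Gaussian coupling for inner products of Lipschitz features, which needs neither independent coordinates nor smoothness.
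\end{abstract}

\maketitle

\section{Introduction}

Deciding whether two learned representations carry the same structure is a basic problem in machine learning. The representations usually live in different spaces and may come from different modalities, so they are compared through the similarities that they assign to pairs of items. Global criteria, such as centered kernel alignment (CKA) \cite{CMR,Kornblith}, correlate all pairwise similarities. Local criteria only ask whether the two models choose the same nearest neighbors.

A local criterion, the mutual $k$-nearest neighbor (mKNN) score, supplies the main evidence for the \emph{Platonic representation hypothesis} of Huh, Cheung, Wang and Isola \cite{Huh}, according to which large models converge to a shared representation. In their comparison of vision and language models, the score increases with model quality but reaches only $0.16$, out of a possible $1$. They state the following as an open question.
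\begin{quote}
``Is a score of 0.16 indicative of strong alignment with the remaining gap being `noise' or does it signify poor alignment with major differences left to explain?''
\end{quote}
Later experiments have made the question more pressing. Local agreement survives a calibration that removes much of the global agreement \cite{Groger}, yet it falls sharply as the number of items grows \cite{Koepke}. To interpret such findings, one has to know which property of the joint law of the two representations the score reflects. In this paper we identify that property for high dimensional representations.

Let us recall the statistic. There are $n$ items, and model $\ell\in\{1,2\}$ represents item $i$ by $\xb_{\ell i}\in\R^{d_\ell}$. Let $S_\ell(i,j)$ be the similarity of $\xb_{\ell i}$ and $\xb_{\ell j}$, for instance their cosine. For a \emph{query} $i$, let $\cN_\ell(i)$ consist of the $k$ indices $j\ne i$ with the largest $S_\ell(i,j)$. Ties are broken by an independent uniform ordering of the items. The mKNN score is
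\begin{equation}\label{eq_score}
\sA=\frac1n\sum_{i=1}^n\sA_i,\qquad \sA_i=\frac{|\cN_1(i)\cap\cN_2(i)|}{k}.
\end{equation}

\subsection{Some related works}

For independent representations, $\E\sA=k/(n-1)$. Gr\"oger, Wen and Brbi\'c \cite{Groger} study such null baselines and calibrate similarity scores by permutation. For dependent representations, Koepke et al.\ \cite{Koepke} measure the decay of $\sA$ with $n$. Bangachev, Bresler and Polyanskiy \cite{BBP} explain alignment by a model with signal, bias and noise. Kutlu \cite{Kutlu} corrects linear CKA for observation noise, and Shi et al.\ \cite{Shi} order alignment criteria by their strength. We are not aware of an earlier result that gives the value of \eqref{eq_score}, or its rate of decay, for dependent high dimensional representations.

On the probabilistic side, high dimensional limits of nearest neighbor relations go back to \cite{NRT}, and the resulting hubs are studied in \cite{RNI}. The agreement of the top ranks in a bivariate sample is a classical topic in order statistics and extreme value theory \cite{YD,LT96,LT98}. Lipschitz images of Gaussian vectors were proposed as a model of deep representations in \cite{Seddik}, where the spectrum of their Gram matrix is obtained; see \cite{NEK} for kernel matrices of concentrated vectors. Spectral results of this kind do not determine which entries of a row are the largest.

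The closest result to our main lemma that we know is due to Jiang, Lee and Vempala \cite{JLV}. They use stochastic calculus to compare the inner product of two independent isotropic log-concave vectors with a Gaussian in the $2$-Wasserstein distance. We need a joint approximation for two dependent representations which are not log-concave, and it has to be accurate on events of probability as small as $n^{-2}$. Our proof uses three known ideas: the martingale embedding of Eldan, Mikulincer and Zhai \cite{EMZ}, the enlargement of a Brownian filtration by a finite partition \cite{Yor}, and the passage from high moment couplings to relative errors, as in Fang and Koike \cite{FK}.

\subsection{An overview of our results}

We allow both representations to be arbitrary Lipschitz functions of a Gaussian latent vector. The network weights are deterministic, so they may be the outcome of any training procedure on separate data.

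In Section \ref{sec_main1}, we consider the cosine and the inner product of centered features. Theorem \ref{thm_law} shows that the score is, up to a small \emph{relative} error, a universal function $M_{k,n}(\rho)$ of the population CKA $\rho$. Theorem \ref{thm_shape} evaluates this function and gives the decay exponent $(1-\rho)/(1+\rho)$. Proposition \ref{prop_sharp} shows that the exponent fails below logarithmic dimension. These results answer the question of \cite{Huh} in our model: the score determines the size of the gap, as measured by CKA, but it cannot tell whether the gap is noise.

In Section \ref{sec_main2}, we add a general low dimensional term to the similarity. This covers Euclidean distance, uncentered features and dominant principal directions. Theorem \ref{thm_general} shows that the high dimensional part still acts through $\rho$ alone, even if it depends on the added term. Theorem \ref{thm_manifold} gives the decay exponent when the two models share a manifold, for all polynomial signal strengths.

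\medskip
\noindent{\bf Conventions.} The letters $c,C$ denote positive constants that may differ between occurrences. They are absolute unless a statement fixes other parameters. We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q$ norms. For a random vector or matrix, $\|\cdot\|_q$ is the $L^q$ norm of its Euclidean or Frobenius norm. The standard normal tail is $\bar\Phi$, and $a_n\sim b_n$ means $a_n/b_n\to1$.

Section \ref{sec_frame} sets up the model, Sections \ref{sec_main1} and \ref{sec_main2} contain the results, and Section \ref{sec_proofs} contains all proofs.

\section{Mathematical framework and background}\label{sec_frame}

\subsection{Mathematical framework}

Each item is generated by a latent vector. It holds everything that either model sees, including any noise that is private to one modality.

\begin{assu}\label{assu_main}
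We have $n\ge3$ and $1\le k\le n-2$. The vectors $\xi_1,\dots,\xi_n$ are i.i.d.\ standard Gaussian in $\R^p$, and
\[
\xb_{\ell i}=F_\ell(\xi_i),\qquad \ell=1,2,
\]
where $F_\ell:\R^p\to\R^{d_\ell}$ is a nonconstant $L_\ell$-Lipschitz map with $\E F_\ell(\xi_1)=0$.
\end{assu}

All objects may depend on $n$, and $p$ is unrestricted. Put $\Sigma_{\ell\ell'}=\E\,\xb_{\ell1}\xb_{\ell'1}^\top$ and
\begin{equation}\label{eq_rho}
K_\ell(i,j)=\frac{\langle\xb_{\ell i},\xb_{\ell j}\rangle}{\|\Sigma_{\ell\ell}\|_F},\qquad
\rho=\frac{\|\Sigma_{12}\|_F^2}{\|\Sigma_{11}\|_F\|\Sigma_{22}\|_F}.
\end{equation}
The number $\rho$ is the population linear CKA. For $i\neq j$, the variables $K_1(i,j)$ and $K_2(i,j)$ have mean zero, variance one and correlation $\rho$. In particular $\rho\in[0,1]$.

With $d=\max\{d_1,d_2\}$, we define the \emph{effective dimension} $\sr$ and the error parameter $\eps$ by
\begin{equation}\label{eq_eps}
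\sr=\min_{\ell=1,2}\frac{\|\Sigma_{\ell\ell}\|_F^2}{L_\ell^4},\qquad
\Lambda=\log(nd),\qquad
\eps=\sqrt{\frac{\Lambda^3\log(2d)}{\sr}}.
\end{equation}
The Gaussian Poincar\'e inequality gives $\|\Sigma_{\ell\ell}\|\le L_\ell^2$. Hence
\begin{equation}\label{eq_epslower}
\sr\le d\quad\text{and}\quad\eps\ge c\,d^{-1/2}.
\end{equation}
In the other direction, $\|\Sigma_{\ell\ell}\|_F^2\ge(\tr\Sigma_{\ell\ell})^2/d$. So $\sr$ is of order $d$ whenever $L_\ell=O(1)$ and $\tr\Sigma_{\ell\ell}\ge cd$ for both models. An example is a pair of ReLU networks of bounded depth, with weight matrices of bounded operator norm and with $d$ output units whose average variance is bounded below.

\subsection{The Gaussian reference model}

Let $\Cb_\rho$ be the $2\times2$ matrix with unit diagonal and off-diagonal entry $\rho$. Take i.i.d.\ pairs $(G_1(j),G_2(j))$, $2\le j\le n$, with law $\mathrm N(0,\Cb_\rho)$. Let $\mathcal T_\ell$ be the set of indices of the $k$ largest values of $G_\ell$. We define
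\begin{equation}\label{eq_M}
M_{k,n}(\rho)=\frac{\E|\mathcal T_1\cap\mathcal T_2|}{k}=\frac{n-1}{k}\,\PP(2\in\mathcal T_1\cap\mathcal T_2)
\end{equation}
for $1\le k\le n-1$. We also write
\[
\Psi_\rho(t_1,t_2)=\PP\big(G_1(2)>t_1,\ G_2(2)>t_2\big).
\]

\section{Main results (I)--centered features}\label{sec_main1}

Throughout this section, $S_\ell(i,j)$ is either the inner product or the cosine of $\xb_{\ell i}$ and $\xb_{\ell j}$. The cosine is set to zero if one of the vectors vanishes.

\subsection{The score is a function of CKA}

\begin{thm}\label{thm_law}
There are absolute constants $c,C>0$ such that the following holds under Assumption \ref{assu_main}.
\begin{enumerate}
\item If $\eps\le c\Lambda$, then
\[
e^{-C\eps}M_{k,n}(\rho)\le\E\sA\le e^{C\eps}M_{k,n}(\rho).
\]
\item If $\eps\le c$, then
\[
\E\left(\frac{\sA}{M_{k,n}(\rho)}-1\right)^2\le C\left(\eps+\frac1{nM_{k,n}(\rho)}\right).
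\]
\end{enumerate}
\end{thm}

If $\sr\gg\log^4(nd)$, the expected score is therefore $(1+o(1))M_{k,n}(\rho)$, uniformly in $k$, $\rho$ and the two encoders. Although the score looks only at extreme similarities, it sees nothing of the encoders beyond the second moments in \eqref{eq_rho}. The error has to be relative for this conclusion, because $M_{k,n}(\rho)$ tends to zero when $k=o(n)$ and $\rho<1$ is fixed. The next theorem gives its rate.

\begin{thm}\label{thm_shape}
Let $1\le k\le n-2$ and $\gamma=1/(1+\rho)$.
\begin{enumerate}
\item On $[0,1]$, the function $M_{k,n}$ is continuous, convex and strictly increasing from $k/(n-1)$ to $1$. Moreover,
\begin{equation}\label{eq_hyper}
M_{k,n}(\rho)\le\Big(\frac{k}{n-1}\Big)^{\frac{1-\rho}{1+\rho}}.
\end{equation}
\item If $k/n\to0$ and $\rho\geq0$ stays bounded away from $1$, then
\begin{equation}\label{eq_asym}
M_{k,n}(\rho)\sim\frac{(1+\rho)^{3/2}}{(1-\rho)^{1/2}}
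\left(\frac{\Gamma(k+\gamma)}{k^\gamma\Gamma(k)}\right)^2
\Big(\frac kn\Big)^{\frac{1-\rho}{1+\rho}}
\Big(4\pi\log\frac nk\Big)^{-\frac{\rho}{1+\rho}}.
\end{equation}
\item If $k/n\to\alpha\in(0,1)$ and $\rho$ is fixed, then $M_{k,n}(\rho)\to\Psi_\rho(t,t)/\alpha$, where $\bar\Phi(t)=\alpha$.
\end{enumerate}
\end{thm}

Theorem \ref{thm_shape} concerns only a bivariate normal sample. The tail expansion behind \eqref{eq_asym} is classical, and the case $k=1$ belongs to the theory of concomitants; see \cite{LT96,LT98}. We include a proof because we need the whole range of $k$.

Fix $k$ and $\rho\in(0,1)$. Then $nM_{k,n}(\rho)\to\infty$. So if $\eps\to0$, the ratio of the observed score to the right side of \eqref{eq_asym} tends to one in probability. Under the weaker condition $\eps=o(\log n)$, we still have
\begin{equation}\label{eq_exponent}
\E\sA=n^{-\frac{1-\rho}{1+\rho}+o(1)}.
\end{equation}
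A decay with $n$, like the one reported in \cite{Koepke}, thus occurs at every fixed CKA below one. By \eqref{eq_hyper}, $M_{k,n}(\rho)$ can stay bounded below only if $1-\rho=O(1/\log n)$.

\subsection{Noise or real differences?}

We now turn to the question of \cite{Huh}, whose score uses $k=10$ and $n=1024$. By \eqref{eq_hyper}, the equality $M_{10,1024}(\rho)=0.16$ forces $\rho>0.43$. As a numerical illustration, the expression in Theorem \ref{thm_shape}(3) with $\alpha=10/1023$ is about $0.16$ at $\rho=9/16$. The following three pairs all have $\rho=9/16$ and $\sr\geq cd$. Here $d$ is a multiple of $16$.
\begin{enumerate}
\item[(a)] \emph{The gap is noise.} The representations are $\sqrt3\,\mathbf s+\mathbf z$ and $\sqrt3\,\mathbf s+\mathbf w$, where $\mathbf s,\mathbf z,\mathbf w$ are independent standard Gaussian vectors in $\R^d$.
\item[(b)] \emph{The models encode different things.} Each records $d$ latent coordinates without noise, and only $9d/16$ of these coordinates are common.
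\item[(c)] \emph{The models encode the same things with different weights.} Both record all $d$ latent coordinates. The first multiplies one half of them by $\sqrt v$ and the second multiplies the other half by $\sqrt v$, where $2v/(1+v^2)=9/16$.
\end{enumerate}
In (c), each representation is an invertible linear image of the other. Nevertheless, by Theorem \ref{thm_law}, the three pairs have asymptotically equal expected scores for every $k$ and every $n$ with $\eps\to0$. So does every nonlinear pair with the same $\rho$. Varying $k$ or enlarging the dataset within this range does not separate the two readings in \cite{Huh}.

\subsection{The role of the dimension}

When $\sr$ is of order $d$, the exponent \eqref{eq_exponent} holds as soon as $d\gg\log n\log\log n$. This requirement is optimal up to the iterated logarithm.

\begin{prop}\label{prop_sharp}
Fix $k$ and $\rho\in(0,1)$. Let the two representations be $\mathbf z$ and $\sqrt\rho\,\mathbf z+\sqrt{1-\rho}\,\mathbf w$, where $\mathbf z,\mathbf w$ are independent standard Gaussian vectors in $\R^d$. Their CKA is $\rho$ and $\sr=d$. If $2\le d=o(\log n)$, then the cosine similarity gives $\E\sA\le n^{-1+o(1)}$.
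\end{prop}

\begin{rem}
Our answer is a theorem about the model in Assumption \ref{assu_main}. Whether particular trained networks have a large effective dimension is an empirical matter, which we do not address. We also do not compute the constants, so the value $9/16$ is a reference value and not a certified CKA of the networks in \cite{Huh}. Features with a large mean or with dominant directions fall under the next section.
\end{rem}

\section{Main results (II)--hubs and low dimensional structure}\label{sec_main2}

We now let the similarity contain a second term, which depends on a low dimensional summary of each item. We do not require the summary to be a continuous function of the latent vector, nor to be independent of the features.

\begin{assu}\label{assu_H}
Let $\theta_i=\theta(\xi_i)$, where $\theta$ is a measurable map into a Borel set $\Theta\subset\R^D$. Neighbors are selected according to
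\[
S_\ell(i,j)=K_\ell(i,j)+H_\ell(\theta_i,\theta_j).
\]
For a fixed $s\ge0$, we have $\E|\theta_1|\le(nd)^s$, and each $H_\ell:\Theta^2\to\R$ is measurable and $(nd)^s$-Lipschitz in its second argument.
\end{assu}

Define $M^H_{k,n}(\rho)$ as in \eqref{eq_M}, with $\mathcal T_\ell$ now selected according to $G_\ell(j)+H_\ell(\theta_1,\theta_j)$. Here the Gaussian pairs are independent of $\theta_1,\dots,\theta_n$. Put
\[
\eps_D=\sqrt{\frac{\Lambda^3\,(D+\log(2d))}{\sr}}.
\]

\begin{thm}\label{thm_general}
Suppose that Assumptions \ref{assu_main} and \ref{assu_H} hold and that $\eps_D\le\Lambda$. Then, with $C$ depending only on $s$,
\[
e^{-C\eps_D}M^H_{k,n}(\rho)-(nd)^{-8}\le\E\sA\le e^{C\eps_D}M^H_{k,n}(\rho)+(nd)^{-8}.
\]
\end{thm}

We describe three uses of the theorem.

\emph{Euclidean distance.} Ranking by distance amounts to taking
\[
H_\ell(\theta_i,\theta_j)=-\frac{|\xb_{\ell j}|^2}{2\|\Sigma_{\ell\ell}\|_F}.
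\]
These two numbers form $\theta_j$, so $D=2$, and $s=1$ is admissible. The only parameter besides $\rho$ is thus the joint law of the two norms, which determines the hubs. This case includes the cosine of uncentered features when the normalization to unit length is part of the Lipschitz encoder. Indeed, cosine and distance give the same ranking on a sphere, and centering does not change distances.

\emph{Uncentered inner products.} Suppose that the $F_\ell$ are linear, that $\|\Sigma_{\ell\ell}\|_F=1$, and that we add means $\mu_\ell$ of polynomial size. Then we may take $H_\ell=\langle\mu_\ell,\xb_{\ell j}\rangle$. This pair is Gaussian with covariances $c_{\ell\ell'}=\mu_\ell^\top\Sigma_{\ell\ell'}\mu_{\ell'}$, so
\[
M^H_{k,n}(\rho)=M_{k,n}\left(\frac{\rho+c_{12}}{\sqrt{(1+c_{11})(1+c_{22})}}\right).
\]
A single shared direction can therefore produce a large score when CKA is close to zero.

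\emph{Dominant directions.} If a few directions make the Lipschitz constant large, one can move these coordinates into $\theta$ and keep the remaining ones in $F_\ell$. The inner product splits exactly as in Assumption \ref{assu_H}. The error $\eps_D$ is still small when $\eps$ is small and $D\ll\sr/\Lambda^3$.

We work out the last case when the dominant part is a manifold seen by both models, as in the common manifold model of \cite{TW}. Let $\Theta\subset\R^D$ be a fixed compact set, and suppose that $\theta_1$ has a fixed law such that, for some $m>0$,
\begin{equation}\label{eq_regular}
cr^m\le\PP(|\theta_1-u|\le r)\le Cr^m\qquad(u\in\Theta,\ 0<r\le1).
\end{equation}
Let $f_1,f_2$ be fixed bi-Lipschitz maps from $\Theta$ into unit spheres. Model $\ell$ represents item $i$ by the concatenation
\begin{equation}\label{eq_concat}
\Big(\sqrt{2n^{\zeta_\ell}}\,f_\ell(\theta_i),\ \ \|\Sigma_{\ell\ell}\|_F^{-1/2}\,\xb_{\ell i}\Big)
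\end{equation}
and ranks by inner products. This is Assumption \ref{assu_H} with
\[
H_\ell(u,u')=-n^{\zeta_\ell}|f_\ell(u)-f_\ell(u')|^2.
\]
Note that $\rho$ is the CKA of the high dimensional blocks only.

\begin{thm}\label{thm_manifold}
In the setting of Assumption \ref{assu_main}, \eqref{eq_regular} and \eqref{eq_concat}, fix $k$, $\rho\in[0,1)$ and $\zeta_1\ge\zeta_2\ge0$. Suppose that $\eps=o(\log n)$, and put $\kappa_\ell=\max\{1-m\zeta_\ell/2,\,0\}$. Then $\E\sA=n^{-\mathsf e+o(1)}$, where
\[
\mathsf e=
\begin{cases}
\dfrac{(\sqrt{\kappa_2}-\rho\sqrt{\kappa_1})^2}{1-\rho^2},&\kappa_1\ge\rho^2\kappa_2,\\[8pt]
\kappa_2-\kappa_1,&\kappa_1<\rho^2\kappa_2.
\end{cases}
\]
\end{thm}

The manifold narrows the choice of model $\ell$ to about $n^{\kappa_\ell}$ candidates, and the high dimensional block chooses among them. If $\rho=0$, then $\mathsf e=\kappa_2$, so the weaker model alone sets the exponent. If in addition $f_1=f_2$ and $\zeta_1=\zeta_2$ is small and positive, the CKA of the full representations \eqref{eq_concat} tends to one, while $\mathsf e$ is close to its chance value $1$. Local and global alignment can thus disagree in the presence of low dimensional structure. By Theorem \ref{thm_law}, they cannot disagree for centered features of large effective dimension.

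\section{Proof of main theorems}\label{sec_proofs}

Rescaling $F_\ell$ changes neither $K_\ell$, $\rho$, $\sr$ nor the cosines. We therefore assume that $\|\Sigma_{\ell\ell}\|_F=1$. With $\delta=\sr^{-1/2}$, we then have
\begin{equation}\label{eq_normal}
L_\ell\le\sqrt\delta,\qquad\|\Sigma_{\ell\ell}\|\le\delta,\qquad\delta^{-1}\le\tr\Sigma_{\ell\ell}\le d\delta.
\end{equation}
After adding unused latent coordinates, we also assume that $p\ge4$. We write $\omega=(nd)^{-10}$.

\subsection{Some technical lemmas}

The first lemma lists the published inequalities that we use.

\begin{lem}\label{lem_facts}
Let $q\ge2$ and let $g$ be a standard Gaussian vector.
\begin{enumerate}
\item If $f$ is real valued and $L$-Lipschitz, then $\operatorname{Var}f(g)\le L^2$ and $\|f(g)-\E f(g)\|_q\le C\sqrt q\,L$.
\item If $W$ is a Brownian motion and $U_t$ is a progressively measurable matrix with four rows, then
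\[
\Big\|\int U_t\,\dd W_t\Big\|_q\le C\sqrt q\,\Big(\int\|U_t\|_q^2\,\dd t\Big)^{1/2}.
\]
\item Real matrices $U,V$ of the same size satisfy
\[
\|(UU^\top)^{1/2}-(VV^\top)^{1/2}\|_F\le\sqrt2\,\|U-V\|_F.
\]
\item Let $g'=\rho g+\sqrt{1-\rho^2}\,g''$, where $g''$ is an independent copy of $g$ and $\rho\in[0,1]$. If $f=\sum_jf_j$ is the Hermite decomposition of a square integrable function, then
\[
\E f(g)f(g')=\sum_{j\ge0}\rho^j\|f_j(g)\|_2^2\le\|f(g)\|_{1+\rho}^2.
\]
\end{enumerate}
\end{lem}

\begin{proof}
For (1), see \cite{Ledoux}. Part (2) follows from the Burkholder--Davis--Gundy inequality for continuous martingales with constant $2\sqrt q$ \cite{CK}, applied to each row, and from Minkowski's inequality in $L^{q/2}$. Part (3) is the inequality of Araki and Yamagami \cite{AY}, after padding the matrices with zeros. Part (4) is Mehler's formula together with Nelson's hypercontractive inequality; see \cite{Janson}.
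\end{proof}

The next lemma is the core of the paper. It approximates the similarities of one item to two queries by a Gaussian vector. This vector is exactly independent of the queries and of any prescribed finite label of the item.

\begin{lem}\label{lem_coupling}
Let $\xi_1,\xi_2,\xi$ be independent standard Gaussian vectors in $\R^p$. Let $Z=\varphi(\xi)$, where $\varphi$ is measurable and takes at most $N$ values. Let $\Kb\in\R^4$ have the entries $\langle F_\ell(\xi_i),F_\ell(\xi)\rangle$, $i,\ell\in\{1,2\}$. These variables can be realized together with a vector $\Gb$ of law $\mathrm N(0,\Ib_2\otimes\Cb_\rho)$ such that $\Gb$ is independent of $(\xi_1,\xi_2,Z)$ and
\[
\|\Kb-\Gb\|_q\le C\delta\Big(q\sqrt{\log(2d)}+\sqrt{q\log N}\Big)\qquad\text{for all }q\ge2.
\]
\end{lem}

\begin{proof}
{\bf Step 1. Martingale representation.} Let $B$ be a Brownian motion in $\R^p$, independent of $(\xi_1,\xi_2)$, and take $\xi=B_1$. Let $g$ denote a standard Gaussian vector. For $t<1$, let $J_\ell(t,b)$ be the Jacobian of the smooth map $b\mapsto\E F_\ell(b+\sqrt{1-t}\,g)$. Then $\|J_\ell\|\le\sqrt\delta$, and It\^o's formula gives $F_\ell(B_1)=\int_0^1J_\ell(t,B_t)\,\dd B_t$.

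Let $V(t,b)$ be the $4\times p$ matrix with rows $F_\ell(\xi_i)^\top J_\ell(t,b)$. Put
\[
R(t,b)=\big(V(t,b)V(t,b)^\top\big)^{1/2},\qquad V_t=V(t,B_t),\qquad R_t=R(t,B_t).
\]
Entries of $\Kb$ that belong to different queries are uncorrelated, since the $F_\ell$ are centered. By \eqref{eq_rho} and the It\^o isometry,
\begin{equation}\label{eq_rep}
\Kb=\int_0^1V_t\,\dd B_t,\qquad\int_0^1\E R_t^2\,\dd t=\operatorname{Cov}(\Kb)=\Ib_2\otimes\Cb_\rho.
\end{equation}

{\bf Step 2. The matrix $R_t$ is nearly deterministic.} Differentiating the Gaussian density gives
\[
J_\ell(t,b)=(1-t)^{-1/2}\,\E\big[F_\ell(b+\sqrt{1-t}\,g)\,g^\top\big].
\]
The coordinates of $g$ are orthonormal in $L^2$. Bessel's inequality therefore gives $\|\E[Ug^\top]\|_F^2\le\E|U|^2$ for every random vector $U$. Taking $U=F_\ell(b+\sqrt{1-t}\,g)-F_\ell(b'+\sqrt{1-t}\,g)$, we obtain
\begin{equation}\label{eq_bessel}
\|J_\ell(t,b)-J_\ell(t,b')\|_F\le\sqrt{\frac{\delta}{1-t}}\;|b-b'|.
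\end{equation}
This bound is in the Frobenius norm and involves no dimension.

For fixed $b$, the map $(\xi_1,\xi_2)\mapsto V(t,b)$ is $\sqrt2\,\delta$-Lipschitz in the Frobenius norm. Let $\bar R(t,b)$ be the mean of $R(t,b)$ over $(\xi_1,\xi_2)$. Parts (3) and (1) of Lemma \ref{lem_facts}, the latter applied to each of the $16$ entries, give
\[
\|R(t,b)-\bar R(t,b)\|_q\le C\sqrt q\,\delta.
\]
Moreover, Lemma \ref{lem_facts}(3), \eqref{eq_normal} and \eqref{eq_bessel} give
\begin{align*}
\|\bar R(t,b)-\bar R(t,b')\|_F^2&\le2\,\E\|V(t,b)-V(t,b')\|_F^2\\
&\le4\sum_{\ell=1}^2\|\Sigma_{\ell\ell}\|\,\|J_\ell(t,b)-J_\ell(t,b')\|_F^2
\le\frac{8\delta^2}{1-t}|b-b'|^2.
\end{align*}
We apply Lemma \ref{lem_facts}(1) to $\bar R(t,B_t)$ and combine the two estimates:
\begin{equation}\label{eq_Rconc}
\|R_t-\E R_t\|_q\le\frac{C\sqrt q\,\delta}{\sqrt{1-t}}.
\end{equation}
We also have $\|F_\ell(\xi_i)\|_q\le C\sqrt\delta(\sqrt d+\sqrt q)$, by \eqref{eq_normal} and Lemma \ref{lem_facts}(1). Hence
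\begin{equation}\label{eq_Vcrude}
\|V_t\|_q\le C\delta(\sqrt d+\sqrt q).
\end{equation}
We will use \eqref{eq_Rconc} up to the time $\tau=1-1/(2d)$, and \eqref{eq_Vcrude} afterwards.

{\bf Step 3. Revealing the label.} Consider a value $z$ with $\pi_z=\PP(Z=z)>0$. The function $\pi_z(t,b)=\PP(\varphi(b+\sqrt{1-t}\,g)=z)$ is smooth and positive for $t<1$. On $\sigma(\xi_1,\xi_2,(B_u)_{u\le t})$, the measure $\PP(\,\cdot\mid Z=z)$ has density $\pi_z(t,B_t)/\pi_z$. Define
\[
v_t=\nabla_b\log\pi_Z(t,B_t),\qquad\widetilde B_t=B_t-\int_0^tv_u\,\dd u,\qquad Q=\int_0^\tau|v_t|^2\,\dd t.
\]
By Girsanov's theorem, $\widetilde B$ is a Brownian motion on $[0,\tau]$ under each conditional measure. Under $\PP$ it is therefore a Brownian motion for the filtration
\[
\mathcal G_t=\sigma\big(\xi_1,\xi_2,Z,(B_u)_{u\le t}\big).
\]

To bound $Q$, put $X=\int_0^\tau v_t^\top\dd\widetilde B_t$. On $\{Z=z\}$, It\^o's formula gives
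\[
X+\frac Q2=\log\frac{\pi_z(\tau,B_\tau)}{\pi_z}\le-\log\pi_z.
\]
Thus $e^{Q/8}\le\pi_z^{-1/2}e^{-X/2-Q/8}$. The last exponential is the value of a positive local martingale started at one, so its conditional mean is at most one. Summing over $z$ gives $\E e^{Q/8}\le\sum_z\sqrt{\pi_z}\le\sqrt N$. It follows that
\begin{equation}\label{eq_Q}
\|\sqrt Q\|_q\le C\sqrt{q+\log N}.
\end{equation}

{\bf Step 4. The Gaussian vector.} Choose a measurable polar decomposition $V_t=R_tO_t$, where $O_t$ is $4\times p$ and $O_tO_t^\top=\Ib_4$. By L\'evy's characterization, $W_t=\int_0^tO_u\,\dd\widetilde B_u$ is a $(\mathcal G_t)$-Brownian motion in $\R^4$. It is therefore independent of $(\xi_1,\xi_2,Z)$. So is the centered Gaussian vector
\[
\Gb_0=\int_0^\tau(\E R_t)\,\dd W_t.
\]
On $[0,\tau]$ the integrand in \eqref{eq_rep} is continuous. Its integral is a limit of Riemann sums in probability, and so is unchanged by the enlargement of the filtration. Consequently,
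\begin{equation}\label{eq_three}
\Kb-\Gb_0=\int_0^\tau(R_t-\E R_t)\,\dd W_t+\int_0^\tau V_tv_t\,\dd t+\int_\tau^1V_t\,\dd B_t,
\end{equation}
where the last integral is taken in the original filtration.

By Lemma \ref{lem_facts}(2) and \eqref{eq_Rconc}, the first term has $L^q$ norm at most
\[
Cq\delta\Big(\int_0^\tau\frac{\dd t}{1-t}\Big)^{1/2}=Cq\delta\sqrt{\log(2d)}.
\]
By Lemma \ref{lem_facts}(2) and \eqref{eq_Vcrude}, the third term has norm at most $C\sqrt{q/d}\,\delta(\sqrt d+\sqrt q)\le Cq\delta$. The entries of the second term are $\langle F_\ell(\xi_i),w_\ell\rangle$, where
\[
w_\ell=\int_0^\tau J_\ell(t,B_t)v_t\,\dd t,\qquad|w_\ell|\le\sqrt{\delta Q}.
\]
The vector $w_\ell$ depends only on $B$, so it is independent of $\xi_i$. Given $B$, the entry is a centered $\delta\sqrt Q$-Lipschitz function of $\xi_i$. By Lemma \ref{lem_facts}(1) and \eqref{eq_Q}, its norm is at most $C\delta\sqrt{q(q+\log N)}$. Thus \eqref{eq_three} satisfies the claimed bound.

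It remains to correct the covariance. By \eqref{eq_rep},
\[
\Delta:=\Ib_2\otimes\Cb_\rho-\operatorname{Cov}(\Gb_0)=\int_0^\tau\E(R_t-\E R_t)^2\,\dd t+\int_\tau^1\E R_t^2\,\dd t.
\]
This matrix is positive semidefinite. By \eqref{eq_Rconc} and \eqref{eq_Vcrude} with $q=2$, its trace is at most $C\delta^2\log(2d)$. Let $\Gb$ be the sum of $\Gb_0$ and an $\mathrm N(0,\Delta)$ vector that is independent of everything else. The added vector has $L^q$ norm at most $C\delta\sqrt{q\log(2d)}$, which completes the proof.
\end{proof}

We apply the coupling to the whole sample. Let the set of queries be $\cQ=\{1\}$ or $\cQ=\{1,2\}$. All arrays below are indexed by $\ell\in\{1,2\}$, $i\in\cQ$ and $j\in\{1,\dots,n\}\setminus\cQ$. We call $G$ a \emph{reference array} if the pairs $(G_1(i,j),G_2(i,j))$ are i.i.d.\ with law $\mathrm N(0,\Cb_\rho)$.

\begin{lem}\label{lem_sample}
Let $Z_j=\varphi(\xi_j)$ with $\varphi$ as in Lemma \ref{lem_coupling}. The sample can be coupled with a reference array $G$, independent of $\big((\xi_i)_{i\in\cQ},(Z_j)_{j\notin\cQ}\big)$, such that with probability at least $1-(nd)^{-12}$,
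\[
\max_{\ell,i,j}|K_\ell(i,j)-G_\ell(i,j)|\le C\delta\Big(\Lambda\sqrt{\log(2d)}+\sqrt{\Lambda\log N}\Big).
\]
\end{lem}

\begin{proof}
If $\cQ=\{1\}$, discard the second query in Lemma \ref{lem_coupling}, together with the corresponding entries. Given the queries, draw the pairs $(\xi_j,\Gb_j)$, $j\notin\cQ$, independently from the conditional law of $(\xi,\Gb)$. The $\xi_j$ then have the correct joint law. The conditional law of $(\Gb_j,Z_j)$ is a product measure that does not depend on the queries, which gives the asserted independence. For the bound, use Markov's inequality with $q=13\Lambda$ and a union bound over $j$.
\end{proof}

The last lemma turns a uniform error in the similarities into a relative error for the probability of being a common neighbor. Fix an index $j_i\notin\cQ$ for each $i\in\cQ$. For an array $T$, let $\cE(T)$ be the event that, for all $i\in\cQ$ and both $\ell$, the index $j_i$ is among the top $k$ of $T_\ell(i,\cdot)$.

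\begin{lem}\label{lem_stable}
Let $G$ be a reference array and let $H$ be an array independent of $G$. Let $\eta>0$, and let $S$ be any array with $\PP(\max|S-G-H|>\eta)\le\omega$. Put $\chi=6\eta(6\eta+5\sqrt\Lambda)$. Then
\[
e^{-\chi}\,\PP(\cE(G+H))-2\omega\le\PP(\cE(S))\le e^{\chi}\,\PP(\cE(G+H))+2\omega.
\]
\end{lem}

\begin{proof}
Let $h$ be the array that equals $3\eta$ at the positions $(\ell,i,j_i)$ and vanishes elsewhere. On $\{\max|S-G-H|\le\eta\}$, however ties are broken,
\begin{equation}\label{eq_sandwich}
\cE(G+H-h)\subset\cE(S)\subset\cE(G+H+h).
\end{equation}
At the position $(i,j_i)$, the shift $h$ leaves $G_1-G_2$ unchanged. It moves the independent standard normal variable $(G_1+G_2)/\sqrt{2+2\rho}$ by at most $3\sqrt2\,\eta$. There are at most two such positions. Hence the law of $(G+h,H)$ has density $e^{bU-b^2/2}$ with respect to the law of $(G,H)$, where $U$ is standard normal and $0<b\le6\eta$. Splitting at $U=b+5\sqrt\Lambda$, we find for every measurable set $\mathcal B$ that
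\[
\PP((G+h,H)\in\mathcal B)\le e^\chi\,\PP((G,H)\in\mathcal B)+\bar\Phi(5\sqrt\Lambda).
\]
Since $\bar\Phi(5\sqrt\Lambda)\le\omega$, this gives
\begin{align*}
\PP(\cE(G+H+h))&\le e^\chi\,\PP(\cE(G+H))+\omega,\\
\PP(\cE(G+H))&\le e^\chi\,\PP(\cE(G+H-h))+\omega.
\end{align*}
The lemma follows from these two bounds and \eqref{eq_sandwich}.
\end{proof}

\subsection{Proof of Theorem \ref{thm_law}}

Write $M=M_{k,n}(\rho)$. We use the bound $M\ge1/n$ from Theorem \ref{thm_shape}(1), whose proof does not rely on this subsection.

Apply Lemma \ref{lem_sample} with $N=1$. For the inner product, the hypothesis of Lemma \ref{lem_stable} holds with $S=K$, $H=0$ and $\eta=C\eps/\sqrt\Lambda$.

For the cosine, if no feature vector vanishes, the ranking is that of
\[
\widetilde K_\ell(i,j)=K_\ell(i,j)\frac{\sqrt{\tr\Sigma_{\ell\ell}}}{|\xb_{\ell j}|}.
\]
By Lemma \ref{lem_facts}(1) and \eqref{eq_normal}, with probability at least $1-(nd)^{-12}$ we have
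\[
\max|G|\le C\sqrt\Lambda,\qquad
\max_{\ell,\ 1\le j\le n}\left|\frac{|\xb_{\ell j}|}{\sqrt{\tr\Sigma_{\ell\ell}}}-1\right|\le C\delta\sqrt\Lambda.
\]
The last quantity is at most $C\eps/\Lambda$, hence at most $1/2$ if $\eps\le c\Lambda$ with $c$ small. On this event and the event of Lemma \ref{lem_sample}, we get $\max|K|\le C\sqrt\Lambda$ and then
\[
\max|\widetilde K-K|\le C\delta\Lambda\le C\eps/\sqrt\Lambda.
\]
So for both similarities, Lemma \ref{lem_stable} applies with $H=0$ and
\begin{equation}\label{eq_chi}
\chi\le C\eps^2/\Lambda+C\eps\le C\eps.
\end{equation}

{\bf Part (1).} By exchangeability,
\begin{equation}\label{eq_exch}
\E\sA=\frac{n-1}{k}\,\PP\big(2\in\cN_1(1)\cap\cN_2(1)\big).
\end{equation}
Take $\cQ=\{1\}$ and $j_1=2$. Lemma \ref{lem_stable}, \eqref{eq_M} and \eqref{eq_chi} give
\[
e^{-C\eps}M-(nd)^{-8}\le\E\sA\le e^{C\eps}M+(nd)^{-8}.
\]
If $c$ is small, then $e^{-C\eps}M\ge(nd)^{-2}$. The additive errors are therefore relative errors of size at most $(nd)^{-6}$. By \eqref{eq_epslower}, they are absorbed by increasing $C$.

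{\bf Part (2).} For $i=1,2$, let $\sA_i'$ be the overlap of query $i$ when its neighbors are chosen from $\{3,\dots,n\}$ only. Let $I_i$ be the indicator that the other query belongs to $\cN_1(i)\cap\cN_2(i)$. Deleting one candidate does not remove any other candidate from a top $k$ list. Hence $\sA_i\le\sA_i'+I_i/k$. All overlaps are at most one, so
\[
\sA_1\sA_2\le\sA_1'\sA_2'+\frac{I_1+I_2}{k}.
\]
By \eqref{eq_exch}, $\E I_i/k=\E\sA/(n-1)$. Together with part (1), this yields
\begin{equation}\label{eq_second}
\E\sA^2\le\frac{\E\sA}{n}+\E\sA_1\sA_2\le\E\sA_1'\sA_2'+\frac{CM}{n}.
\end{equation}

Now take $\cQ=\{1,2\}$ and sum the upper bound of Lemma \ref{lem_stable} over all pairs $(j_1,j_2)$, including those with $j_1=j_2$. In a reference array the two queries are independent, and each has $n-2$ candidates. Therefore
\begin{equation}\label{eq_pair}
\E\sA_1'\sA_2'\le e^{C\eps}M_{k,n-1}(\rho)^2+2n^2\omega.
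\end{equation}
In the reference model, one additional candidate enters a given list with probability $k/(n-1)$, and then displaces one member. Hence $M_{k,n-1}(\rho)\le M+2/(n-1)$. Using $M\ge1/n$ and \eqref{eq_epslower} in \eqref{eq_second} and \eqref{eq_pair}, we obtain
\[
\E\sA^2\le(1+C\eps)M^2+CM/n.
\]
Part (1) also gives $\E\sA\ge(1-C\eps)M$. Thus $\E(\sA-M)^2\le C\eps M^2+CM/n$, as claimed. \qed

\subsection{Proof of Theorem \ref{thm_shape}}

{\bf Part (1).} Let $f:\R^{n-1}\to\{0,1\}$ indicate that the first coordinate is among the $k$ largest. In the notation of Lemma \ref{lem_facts}(4),
\[
M_{k,n}(\rho)=\frac{n-1}{k}\,\E f(g)f(g'),\qquad\E f(g)=\frac{k}{n-1}.
\]
So $M_{k,n}$ is a power series with nonnegative coefficients, whose constant term is $k/(n-1)<1$ and whose value at $1$ is $1$. The inequality in Lemma \ref{lem_facts}(4) gives \eqref{eq_hyper}.

{\bf Parts (2) and (3).} Let $T_\ell$ be the $k$-th largest of $G_\ell(3),\dots,G_\ell(n)$. Then
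\begin{equation}\label{eq_MPsi}
M_{k,n}(\rho)=\frac{n-1}{k}\,\E\Psi_\rho(T_1,T_2).
\end{equation}
Part (3) follows from the convergence of sample quantiles.

For part (2), we pass to a subsequence along which $\rho$ converges and $k$ is either constant or tends to infinity. Put $\alpha=k/n$ and define $t$ by $\bar\Phi(t)=\alpha$. Then
\begin{equation}\label{eq_mills}
e^{-t^2}\sim2\pi t^2\alpha^2,\qquad t^2\sim2\log(1/\alpha).
\end{equation}
Since $\Cb_\rho^{-1}(1,1)^\top=\gamma(1,1)^\top$, a change of variables in the normal density gives
\begin{equation}\label{eq_Psi}
\Psi_\rho\Big(t+\frac{a_1}t,\,t+\frac{a_2}t\Big)=\frac{e^{-\gamma t^2}}{2\pi t^2\sqrt{1-\rho^2}}\;\mathcal I_t(a_1,a_2),
\end{equation}
where
\[
\mathcal I_t(a_1,a_2)=\int_{a_1}^\infty\!\int_{a_2}^\infty\exp\Big(-\gamma(b_1+b_2)-\frac{b^\top\Cb_\rho^{-1}b}{2t^2}\Big)\dd b_2\,\dd b_1.
\]
We have $\mathcal I_t(a_1,a_2)\le\gamma^{-2}e^{-\gamma(a_1+a_2)}$, and the ratio of the two sides tends to one locally uniformly.

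Put $Y_\ell=\bar\Phi(T_\ell)/\alpha$. The variable $\bar\Phi(T_\ell)$ has the $\mathrm{Beta}(k,n-1-k)$ law, so every positive moment of $Y_\ell$ is bounded. If $k\to\infty$, then $Y_\ell\to1$ in probability.

Suppose that $k$ is constant. For fixed $y_1,y_2>0$, consider the number of $j$ with $\bar\Phi(G_\ell(j))\le y_\ell/n$, for $\ell=1,2$. By \eqref{eq_mills} and \eqref{eq_Psi}, the expected number of indices counted for both $\ell$ is $O(n^{1-2\gamma})$, which tends to zero. The Poisson limit of the multinomial law shows that the two counts converge to independent Poisson variables with means $y_1,y_2$. Hence $(kY_1,kY_2)$ converges in law to a pair of independent $\mathrm{Gamma}(k,1)$ variables.

Now set $a_\ell=t(T_\ell-t)$. In both cases $\log Y_\ell$ is tight. Since $\bar\Phi(t+a/t)/\alpha$ is monotone in $a$ and tends to $e^{-a}$ locally uniformly, we get $a_\ell+\log Y_\ell\to0$ in probability. For uniform integrability, recall that $-(\log\bar\Phi)'(u)\ge u$. If $0\le T_\ell\le t$, this gives
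\[
\log Y_\ell\ge\frac{t^2-T_\ell^2}{2}\ge-\frac{a_\ell}2.
\]
So on $\{T_1,T_2\ge0\}$ we have $\mathcal I_t(a_1,a_2)\le4(1+Y_1^2)(1+Y_2^2)$. The complementary event has probability at most $2e^{-cn}$ for large $n$, and is negligible in \eqref{eq_MPsi}. We conclude that
\[
\E\Psi_\rho(T_1,T_2)\sim\frac{(1+\rho)^2\,e^{-\gamma t^2}}{2\pi t^2\sqrt{1-\rho^2}}\left(\frac{\Gamma(k+\gamma)}{k^\gamma\Gamma(k)}\right)^2.
\]
Inserting \eqref{eq_mills} and using \eqref{eq_MPsi} proves \eqref{eq_asym}. \qed

\subsection{Proof of Proposition \ref{prop_sharp}}

Put $u=(\log n)^2/n$. In each model, consider the spherical cap of normalized measure $u$ around the direction of $\xb_{\ell1}$. Let $\mathcal C_\ell$ be the event that the direction of $\xb_{\ell2}$ lies in this cap. For large $n$, with probability at least $1-n^{-3}$, each cap contains at least $k$ of the items $3,\dots,n$. In that case $2\in\cN_\ell(1)$ implies $\mathcal C_\ell$.

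Let $\beta=(1+\sqrt\rho)/(1-\sqrt\rho)$. The covariance of $(\xb_{1i},\xb_{2i})$ has the eigenvalues $1\pm\sqrt\rho$, each with multiplicity $d$. Its density is therefore at most $\beta^{d/2}$ times that of $\mathrm N(0,(1+\sqrt\rho)\Ib_{2d})$. Under the latter law the two directions are independent and uniform. Applying this to the items $1$ and $2$ gives $\PP(\mathcal C_1\cap\mathcal C_2)\le\beta^du^2$. By \eqref{eq_exch},
\[
\E\sA\le n(\beta^du^2+n^{-3})=n^{-1+o(1)}.\qed
\]

\subsection{Proof of Theorem \ref{thm_general}}

The condition $\eps_D\le\Lambda$ implies $D\le\sr\le d$. Partition $\R^D$ into congruent cubes of diameter $(nd)^{-s-1}$. Merge into one cell all cubes that do not meet the closed ball of radius $(nd)^{s+13}$ about the origin. Let $Z_j$ be the cell that contains $\theta_j$. The number $N$ of cells satisfies $\log N\le CD\Lambda$. By Markov's inequality, with probability at least $1-(nd)^{-12}$, no $\theta_j$ lies in the merged cell.

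Apply Lemma \ref{lem_sample} with $\cQ=\{1\}$ and these labels. For $j\ge2$, use fresh randomness to draw $\widetilde\theta_j$ from the conditional law of $\theta_j$ given $Z_j$. Then $\theta_1,\widetilde\theta_2,\dots,\widetilde\theta_n$ are i.i.d.\ and independent of $G$. If $Z_j$ is not the merged cell, then $\theta_j$ and $\widetilde\theta_j$ lie in the same cube, so
\[
|H_\ell(\theta_1,\theta_j)-H_\ell(\theta_1,\widetilde\theta_j)|\le(nd)^{-1}\le\delta.
\]
With probability at least $1-\omega$, we therefore have
\[
\max_{\ell,j}\big|S_\ell(1,j)-G_\ell(1,j)-H_\ell(\theta_1,\widetilde\theta_j)\big|
\le C\delta\Lambda\sqrt{D+\log(2d)}=\frac{C\eps_D}{\sqrt\Lambda}.
\]
Lemma \ref{lem_stable} applies with $j_1=2$ and $\chi\le C\eps_D$. We multiply its conclusion by $(n-1)/k$, and use \eqref{eq_exch} and $2n\omega\le(nd)^{-8}$. \qed

\subsection{Proof of Theorem \ref{thm_manifold}}

Put $\lambda=\sqrt{2\log n}$ and
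\[
I=\min\big\{u^\top\Cb_\rho^{-1}u:\ u_1\ge\sqrt{\kappa_1},\ u_2\ge\sqrt{\kappa_2}\big\}.
\]
Recall that $\kappa_1\le\kappa_2$. The minimizer is $(\sqrt{\kappa_1},\sqrt{\kappa_2})$ if $\kappa_1\ge\rho^2\kappa_2$, and $(\rho\sqrt{\kappa_2},\sqrt{\kappa_2})$ otherwise. In both cases $I-\kappa_1=\mathsf e\le1$. A constraint with $\kappa_\ell=0$ can be dropped without changing $I$.

Since $D$ is fixed, $\eps_D=o(\log n)$. By Theorem \ref{thm_general}, it suffices to prove that, in the model defining $M^H_{k,n}(\rho)$,
\begin{equation}\label{eq_goal}
\PP(2\in\mathcal T_1\cap\mathcal T_2)=n^{\kappa_1-1-I+o(1)}.
\end{equation}
We condition on $\theta_1$; all estimates are uniform in its value. We call the items $j\ge3$ competitors. Put $r_\ell=n^{-(1-\kappa_\ell)/m}$. Then $r_1\le r_2$ and $n^{\zeta_\ell}r_\ell^2\ge1$, with equality in the latter if $\zeta_\ell\le2/m$. Also,
\begin{equation}\label{eq_bilip}
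cn^{\zeta_\ell}|\theta_1-\theta_j|^2\le-H_\ell(\theta_1,\theta_j)\le Cn^{\zeta_\ell}|\theta_1-\theta_j|^2.
\end{equation}
Fix a small $\beta>0$. Laplace's method for the normal density gives
\begin{equation}\label{eq_laplace}
\Psi_\rho\big((\sqrt{\kappa_1}\pm\beta)\lambda,\ (\sqrt{\kappa_2}\pm\beta)\lambda\big)=n^{-I+O(\beta)+o(1)}.
\end{equation}
The same estimate holds if the thresholds are shifted by a constant, or if the constraints with $\kappa_\ell=0$ are dropped.

{\bf Upper bound.} The following three statements hold together with probability $1-O(n^{-5})$.
\begin{enumerate}
\item[(i)] We have $|G_\ell(j)|\le3\lambda$ for all $\ell$ and $j$.
\item[(ii)] At least $k$ competitors lie within distance $r_1(\log n)^{2/m}$ of $\theta_1$.
\item[(iii)] For each $\ell$ with $\kappa_\ell>0$, at least $k$ competitors lie within distance $r_\ell$ of $\theta_1$ and have $G_\ell(j)\ge(\sqrt{\kappa_\ell}-\beta)\lambda$.
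\end{enumerate}
Statement (i) follows from a union bound. The counts in (ii) and (iii) are binomial, with means at least $c(\log n)^2$ by \eqref{eq_regular}.

Suppose that (i)--(iii) hold and that $2\in\mathcal T_1\cap\mathcal T_2$. By (i), (ii) and \eqref{eq_bilip}, we have $|\theta_1-\theta_2|\le r_1(\log n)^C$. By (iii) and \eqref{eq_bilip}, we have $G_\ell(2)\ge(\sqrt{\kappa_\ell}-\beta)\lambda-C$ whenever $\kappa_\ell>0$. The position $\theta_2$ is independent of $G$. So \eqref{eq_regular} and \eqref{eq_laplace} bound the left side of \eqref{eq_goal} by
\[
n^{\kappa_1-1-I+O(\beta)+o(1)}+O(n^{-5}).
\]

{\bf Lower bound.} Consider the event that $|\theta_1-\theta_2|\le r_1n^{-\beta}$ and $G_\ell(2)\ge(\sqrt{\kappa_\ell}+\beta)\lambda$ for both $\ell$. Its probability is $n^{\kappa_1-1-I+O(\beta)+o(1)}$, and it is independent of the competitors. On this event, the similarity of item $2$ in model $\ell$ is at least
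\[
\sigma_\ell=(\sqrt{\kappa_\ell}+\beta)\lambda-Cn^{\zeta_\ell-2\beta}r_\ell^2.
\]
We claim that, with probability $1-o(1)$, every competitor has similarity below $\sigma_\ell$. We may assume that $|G_\ell(j)|\le3\lambda$ for all $j\ge3$.

Suppose first that $\zeta_\ell\le2/m$. Then $\sigma_\ell=(\sqrt{\kappa_\ell}+\beta)\lambda-o(1)$. A competitor that reaches $\sigma_\ell$ lies within distance $r_\ell\log n$ of $\theta_1$ and has $G_\ell(j)\ge\sigma_\ell$. The expected number of competitors with these two properties is at most $n^{\kappa_\ell-(\sqrt{\kappa_\ell}+\beta)^2+o(1)}$, which tends to zero.

Suppose next that $\zeta_\ell>2/m$, and take $\beta<\zeta_\ell-2/m$. Then $r_\ell=n^{-1/m}$. With probability $1-o(1)$, no competitor lies within distance $r_\ell n^{-\beta/2}$ of $\theta_1$. Every competitor then has similarity at most $3\lambda-cn^{\zeta_\ell-2/m-\beta}$, which is below $\sigma_\ell$ for large $n$.

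This proves the claim, and with it the lower bound. Letting $\beta\downarrow0$ in the two bounds gives \eqref{eq_goal}. \qed

\begin{thebibliography}{99}

\bibitem{AY} H.~Araki and S.~Yamagami. An inequality for Hilbert--Schmidt norm. \emph{Comm. Math. Phys.}, 81:89--96, 1981.

\bibitem{BBP} K.~Bangachev, G.~Bresler, and Y.~Polyanskiy. Representation alignment rests on linear structure. arXiv:2605.28870, 2026.

\bibitem{CK} E.~Carlen and P.~Kr\'ee. $L^p$ estimates on iterated stochastic integrals. \emph{Ann. Probab.}, 19:354--368, 1991.

\bibitem{CMR} C.~Cortes, M.~Mohri, and A.~Rostamizadeh. Algorithms for learning kernels based on centered alignment. \emph{J. Mach. Learn. Res.}, 13:795--828, 2012.

\bibitem{NEK} N.~El~Karoui. The spectrum of kernel random matrices. \emph{Ann. Statist.}, 38:1--50, 2010.

\bibitem{EMZ} R.~Eldan, D.~Mikulincer, and A.~Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. \emph{Ann. Probab.}, 48:2494--2524, 2020.

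\bibitem{FK} X.~Fang and Y.~Koike. From $p$-Wasserstein bounds to moderate deviations. \emph{Electron. J. Probab.}, 28, 2023.

\bibitem{Groger} F.~Gr\"oger, S.~Wen, and M.~Brbi\'c. Revisiting the Platonic representation hypothesis: an Aristotelian view. arXiv:2602.14486, 2026.

\bibitem{Huh} M.~Huh, B.~Cheung, T.~Wang, and P.~Isola. The Platonic representation hypothesis. In \emph{International Conference on Machine Learning}, 2024. arXiv:2405.07987.

\bibitem{Janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{JLV} H.~Jiang, Y.~T. Lee, and S.~Vempala. A generalized central limit conjecture for convex bodies. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2020.

\bibitem{Koepke} A.~S. Koepke, D.~Zverev, S.~Ginosar, and A.~A. Efros. Back into Plato's cave: examining cross-modal representational convergence at scale. arXiv:2604.18572, 2026.

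\bibitem{Kornblith} S.~Kornblith, M.~Norouzi, H.~Lee, and G.~Hinton. Similarity of neural network representations revisited. In \emph{International Conference on Machine Learning}, 2019.

\bibitem{Kutlu} F.~Kutlu. Platonic representations under lossy observations: reliability-corrected estimation of cross-modal alignment. arXiv:2611.37526, 2026.

\bibitem{LT96} A.~W. Ledford and J.~A. Tawn. Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83:169--187, 1996.

\bibitem{LT98} A.~W. Ledford and J.~A. Tawn. Concomitant tail behaviour for extremes. \emph{Adv. in Appl. Probab.}, 30:197--215, 1998.

\bibitem{Ledoux} M.~Ledoux. \emph{The Concentration of Measure Phenomenon}. American Mathematical Society, 2001.

\bibitem{NRT} C.~M. Newman, Y.~Rinott, and A.~Tversky. Nearest neighbors and Voronoi regions in certain point processes. \emph{Adv. in Appl. Probab.}, 15:726--751, 1983.

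\bibitem{RNI} M.~Radovanovi\'c, A.~Nanopoulos, and M.~Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{J. Mach. Learn. Res.}, 11:2487--2531, 2010.

\bibitem{Seddik} M.~E.~A. Seddik, C.~Louart, M.~Tamaazousti, and R.~Couillet. Random matrix theory proves that deep learning representations of GAN-data behave as Gaussian mixtures. In \emph{International Conference on Machine Learning}, 2020.

\bibitem{Shi} D.~Shi, A.~Han, X.~Li, L.~Thompson, and J.~M. Hern\'andez-Lobato. From Plato to Aristotle: toward a general theory of representation hypotheses. arXiv:2610.20286, 2026.

\bibitem{TW} R.~Talmon and H.-T. Wu. Latent common manifold learning with alternating diffusion: analysis and applications. \emph{Appl. Comput. Harmon. Anal.}, 47:848--892, 2019.

\bibitem{YD} W.~B. Yeo and H.~A. David. Selection through an associated characteristic, with applications to the random effects model. \emph{J. Amer. Statist. Assoc.}, 79:399--405, 1984.

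\bibitem{Yor} M.~Yor. Entropie d'une partition, et grossissement initial d'une filtration. In \emph{Grossissements de filtrations: exemples et applications}, Lecture Notes in Math. 1118. Springer, 1985.

\end{thebibliography}

\end{document}
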